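\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\co}{\mathbf{co}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Clock-dependent stabilization conditions for linear impulsive systems with controllable flow are exact at degree two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

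\begin{abstract}
Linear impulsive systems can be stabilized under minimum dwell-time by solving differential LMIs in a clock variable, whose unknowns are taken in practice to be polynomial or piecewise affine. The degree at which this restriction stops being conservative is studied. For a known stabilizable flow, the least degree that is exact for all polytopes of jump matrices is one if the flow is fully actuated, and two if it is controllable but not fully actuated, whatever the dimension and the dwell-time. No finite degree has this property if the flow is uncontrollable. Degree two remains exact for every polytopic flow that is quadratically stabilizable with an arbitrary decay rate. For such flows, piecewise affine unknowns need exactly $\nu$ subintervals in the worst case over the jumps, where $\nu$ is a robust controllability index. A low degree is then shown to have a cost. For a known controllable flow, a fixed degree $d\ge2$ and robustness to all jumps of norm less than $\rho$, the least relative rate of variation of the Lyapunov matrix is of exact order $\rho^{(2/d)(1+2/d)^{\nu-1}}$ as $\rho\to\infty$. The feedback gain is at least of this order, although constant gains of order $(\log\rho)^\nu$ stabilize the system. Finally, an $n$-dimensional example is given for which solutions of degree two exist, but all of them yield a gain larger than $2^{2^{n-1}}$.
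\end{abstract}

\section{Introduction}

An impulsive system flows according to a differential equation and jumps at isolated instants \cite{GST}. When the jumps are destabilizing, the flow has to compensate for them in the time that separates two impulses. A lower bound on this time is called a \emph{minimum dwell-time}. Lyapunov functions that depend on a clock, reset at each impulse, capture this mechanism accurately. They were used for switched systems by Allerhand and Shaked \cite{AS}, and Briat \cite{Briat13} derived from them convex analysis and design conditions for impulsive and sampled-data systems. The approach has since been carried over to other classes of systems; see e.g.\ \cite{Briat15,BFP}.

The conditions are infinite-dimensional. They are solved either by discretizing the clock interval and using piecewise affine matrices \cite{AS}, or by using polynomial matrices and sum-of-squares programming \cite{Briat13}. The converse results known to us are asymptotic: for a given system, a sufficiently fine grid or a sufficiently high degree will do \cite{Xiang,Briat15}. The examples of \cite{Briat13} suggest, however, that analysis and design behave differently. Degree six is used there to compute dwell-times to four digits, while the design problem with a clock-dependent gain is solved at degree one. We therefore ask: \emph{is there a fixed degree at which the design conditions are exact and, if so, what is paid for using it?}

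Two classical facts bear on this question. First, a known controllable flow can overcome any jump under any positive dwell-time, by the high-gain argument known as the squashing lemma \cite{PM,CGLW}. The associated Lyapunov matrix is exponential in the clock. Second, feedback laws built on the controllability Gramian \cite{KP} have, for a chain of $\nu$ integrators, a Lyapunov matrix that is polynomial of degree $2\nu-1$. This degree grows with the length of the chain, and the construction does not apply to general uncertain flows, whose quadratic stabilizability is a more delicate matter \cite{Barmish,Wei}.

The contribution of this paper has two parts. In Section~\ref{sec:exact}, we show that, at every degree $d\ge2$, the design conditions are equivalent to their compression to a subspace $\W$ that depends only on the flow. For a known flow, $\W$ is the orthogonal complement of the reachable subspace. When $\W=\{0\}$, degree two is always sufficient, even under polytopic uncertainty, whereas the number of subintervals needed by a discretization equals, in the worst case over the jumps, a robust controllability index $\nu$. For known stabilizable flows, this gives a complete answer: the least exact degree is one, two or infinite. The proofs rely on semidefinite duality \cite{BV} and on range arguments of the kind used in facial reduction \cite{BW}.

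In Section~\ref{sec:cost}, we show that, when $\W=\{0\}$, a fixed degree $d\ge2$ forces the Lyapunov matrix and the gain to grow like powers of the size of the jumps, with exponents that are exponential in $\nu$. For known flows, an explicit construction attains the lower bound on the rate of variation of the Lyapunov matrix, and matches the exponents for its size and for the gain within the factors $e$ and $1+d/2$. Semidefinite programs whose solutions are all doubly exponentially large go back to an example of Khachiyan; see \cite{PT}, and \cite{ODonnell} for sum-of-squares proofs. Doubly exponential gains were recently exhibited for static output feedback \cite{ACNT,Liu}, where every stabilizing controller is large. Here the plant admits much smaller gains, and the growth is caused by the restriction on the degree.

\medskip\noindent
\textbf{Notations:} For a matrix $X$, we write $\ran X$ for its range, $\|X\|$ for its spectral norm and, if it is square, $\He[X]=X+X^T$. We set $\ip{X}{Y}=\tr(X^TY)$. The symbols $\prec$ and $\preceq$ refer to the usual order on symmetric matrices, and $\star$ to a block determined by symmetry. The standard basis vectors are $e_1,\dots,e_n$.

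\section{Stabilization conditions and preliminaries}\label{sec:prelim}

\subsection{Stabilization under minimum dwell-time}

We consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu_c(t),\quad t\ne t_k,\qquad\qquad x(t_k)=Jx^-(t_k)+B_du_d(t_k),
\end{equation}
where $x\in\R^n$ and $t_{k+1}-t_k\ge T$ for a fixed $T>0$. The matrices may vary in time within the polytopes
\[
(A,B)\in\co\{(A_1,B_1),\dots,(A_N,B_N)\},\qquad J\in\co\{J_\ell\},
\]
where $\{J_\ell\}$ is a finite family. The flow is said to be \emph{known} when $N=1$. The clock $\sigma=\max\{T-(t-t_k),0\}$, $t\in[t_k,t_{k+1})$, runs from $T$ down to $0$ and then stays there. The control law is $u_c=K(\sigma)x$, $u_d=K_dx^-$.

Let $F_i(S,U):=\He[A_iS+B_iU]$. The design conditions ask for a continuously differentiable symmetric matrix function $S$, a continuous matrix function $U$ and a matrix $U_d$ such that
\begin{subequations}\label{eq:C}
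\begin{gather}
S(\sigma)\succ0,\qquad F_i(S(\sigma),U(\sigma))+S'(\sigma)\prec0,\label{eq:C1}\\
F_i(S(0),U(0))\prec0,\label{eq:C2}\\
\begin{bmatrix}-S(T)&J_\ell S(0)+B_dU_d\\ \star&-S(0)\end{bmatrix}\prec0\label{eq:C3}
\end{gather}
\end{subequations}
hold for all $\sigma\in[0,T]$ and all $i,\ell$. With $K=US^{-1}$ and $K_d=U_dS(0)^{-1}$, the function $x^TS(\sigma)^{-1}x$ then decreases along flows and jumps, and the closed loop is asymptotically stable. These are the conditions of \cite[Theorem 3.2]{Briat13}, imposed at the vertices of the polytopes.\footnote{We count the clock backwards, as in the inequalities of \cite[Theorem 3.1]{Briat13}. In the arXiv version of Theorem 3.2, the sign of the derivative does not match the end points in the jump inequality; the orientation used here is the one for which the Lyapunov function decreases. We also require $S\succ0$ on the whole interval, so that the gain is defined, and we take the flow inequality to be strict. All infeasibility statements and lower bounds below hold, with the same proofs, for a non-strict flow inequality.} By a Schur complement, \eqref{eq:C3} reads
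\begin{equation}\label{eq:Theta}
\Theta_\ell\prec S(T),\qquad \Theta_\ell:=(J_\ell S(0)+B_dU_d)S(0)^{-1}(J_\ell S(0)+B_dU_d)^T.
\end{equation}

A solution has \emph{degree $d$} if $S$ and $U$ are polynomials of degree at most $d$. We say that degree $d$ is \emph{exact} for a given flow and a given $T$ if, for every $\{J_\ell\}$ and every $B_d$ for which \eqref{eq:C} has a solution, it has one of degree $d$.

\subsection{A sequence of subspaces}

Given a subspace $\V\subseteq\R^n$, call a tuple of matrices $X_1,\dots,X_N\succeq0$ \emph{$\V$-admissible} if
\[
\ran X_i\subseteq\V\ \text{ for all }i,\qquad \sum_iB_i^TX_i=0,\qquad \ran\sum_iA_i^TX_i\subseteq\V .
\]
Sums of admissible tuples are admissible. Hence there is a largest subspace of the form $\ran\sum_iX_i$ with $(X_i)$ admissible, and we denote it by $\Gamma(\V)$. The map $\Gamma$ preserves inclusions and $\Gamma(\V)\subseteq\V$. The sequence
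\[
\W_0=\R^n,\qquad \W_{k+1}=\Gamma(\W_k)
\]
therefore reaches a limit $\W=\Gamma(\W)$ in at most $n$ steps. By induction on $k$, we have that
\begin{equation}\label{eq:max}
\V\subseteq\Gamma(\V)\quad\Longrightarrow\quad\V\subseteq\W .
\end{equation}
When $\W=\{0\}$, the least $k$ such that $\W_k=\{0\}$ is called the \emph{index} of the flow and is denoted by $\nu$.

For a known flow, $\Gamma(\V)=\{v\in\V:B^Tv=0,\ A^Tv\in\V\}$, so that $\W_k=\ker[B\ AB\ \cdots\ A^{k-1}B]^T$. In this case, $\W=\{0\}$ means that $(A,B)$ is controllable, and $\nu$ is the controllability index.

\begin{lemma}\label{lem:range}
Let $X_1,\dots,X_N\succeq0$ and $D=D^T$ have their ranges in $\V$. Assume that $\sum_iB_i^TX_i=0$ and that $Z:=\He[\sum_iA_i^TX_i]+D\succeq0$. Then $\ran Z\subseteq\V$ and $\ran X_i\subseteq\Gamma(\V)$ for all $i$.
\end{lemma}
\begin{proof}
Let $v\perp\V$. Then $X_iv=0$ and $Dv=0$, so $v^TZv=0$ and hence $Zv=0$. On the other hand, $Zv=(\sum_iA_i^TX_i)^Tv$. The tuple is thus $\V$-admissible.
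\end{proof}

The next lemma is the source of our lower bounds. It states that the growth of $S$ on $\W_k$ is limited by its size on $\W_{k-1}$, whatever the control.

\begin{lemma}\label{lem:growth}
Assume that $\W=\{0\}$. There exist $\beta>0$ and matrices $H_0=I/n,H_1,\dots,H_{\nu-1}\succeq0$ of unit trace such that, whenever $S\succeq0$ and $F_i(S,U)+D\preceq0$ for all $i$, we have
\[
\ip{H_k}{D}\le2\beta\sqrt{\ip{H_k}{S}\ip{H_{k-1}}{S}},\qquad k=1,\dots,\nu-1 .
\]
\end{lemma}
\begin{proof}
Take a $\W_{k-1}$-admissible tuple whose sum $H_k$ has range $\W_k$ and unit trace. The matrix $E=\sum_iA_i^TX_i$ has its range in $\W_{k-1}$ and vanishes on $\W_k^\perp$. Hence $E=H_{k-1}^{1/2}E_kH_k^{1/2}$ for some $E_k$. The Cauchy--Schwarz inequality gives
\[
\ip{H_k}{D}\le-\sum_i\ip{X_i}{F_i(S,U)}=-2\tr(SE)\le2\|E_k\|\,\|S^{1/2}H_{k-1}^{1/2}\|_F\,\|H_k^{1/2}S^{1/2}\|_F ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. It suffices to take $\beta\ge\max_k\|E_k\|$.
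\end{proof}

We also use the following standard theorem of the alternative.

\begin{lemma}\label{lem:alt}
Let $\Phi_j(z,\sigma)$ be finitely many symmetric matrices, affine in a finite-dimensional variable $z$ and continuous in $\sigma$ on compact intervals $I_j$, which may be single points. If no $z$ satisfies $\Phi_j(z,\sigma)\prec0$ for all $j$ and $\sigma\in I_j$, then there exist finite measures $X_j$ on $I_j$, with positive semidefinite values and not all zero, such that the Lagrangian $\sum_j\int\ip{\Phi_j(z,\sigma)}{\dd X_j(\sigma)}$ is nonnegative and independent of $z$.
\end{lemma}
\begin{proof}
In the space of tuples of continuous symmetric matrix functions, separate the affine subspace described by $(\Phi_j(z,\cdot))_j$ from the open convex cone of negative definite tuples, and apply the Riesz representation theorem. An affine function of $z$ that is nonnegative everywhere is constant.
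\end{proof}

\section{Exactness of the stabilization conditions at low degree}\label{sec:exact}

\subsection{A reduction result}

Let the rows of $\Pi$ form an orthonormal basis of $\W$, and consider the compressed conditions
\begin{subequations}\label{eq:R}
\begin{gather}
\Pi S(\sigma)\Pi^T\succ0,\qquad \Pi\big[F_i(S(\sigma),U(\sigma))+S'(\sigma)\big]\Pi^T\prec0,\label{eq:R1}\\
S(0)\succ0,\qquad F_i(S(0),U(0))\prec0,\label{eq:R2}\\
\Pi\,[\Theta_\ell-S(T)]\,\Pi^T\prec0.\label{eq:R3}
\end{gather}
\end{subequations}
Conditions \eqref{eq:R1} and \eqref{eq:R3} are void when $\W=\{0\}$. The next result shows that everything that has been discarded can be restored by a quadratic correction.

\begin{theorem}[Reduction]\label{th:red}
Let $d\ge2$. Then, the following statements are equivalent:
\begin{enumerate}
\item The conditions \eqref{eq:C} have a solution of degree $d$.
\item The conditions \eqref{eq:R} have a solution of degree $d$.
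\end{enumerate}
Moreover, for any solution $(S,U,U_d)$ of \eqref{eq:R}, polynomial or not, there exist constant matrices $S_1,S_2,U_2$ such that $(S+\sigma S_1+\sigma^2S_2,\ U+\sigma^2U_2,\ U_d)$ solves \eqref{eq:C}.
\end{theorem}
\begin{proof}
Every solution of \eqref{eq:C} solves \eqref{eq:R}, so only the last assertion needs a proof. Write $\tilde S,\tilde U$ for the corrected functions. The correction vanishes at $\sigma=0$, so it changes neither \eqref{eq:C2} nor $\Theta_\ell$. Suppose that no correction satisfies \eqref{eq:C1} and \eqref{eq:Theta}. Lemma~\ref{lem:alt} provides positive semidefinite measures $X_i,Z$ on $[0,T]$ and matrices $Y_\ell\succeq0$, not all zero, such that
\[
\mathcal L=\sum_i\int\ip{F_i(\tilde S,\tilde U)+\tilde S'}{\dd X_i}-\int\ip{\tilde S}{\dd Z}+\sum_\ell\ip{\Theta_\ell-\tilde S(T)}{Y_\ell}
\]
is nonnegative and independent of $(S_1,S_2,U_2)$. Let $X=\sum_iX_i$ and $Y=\sum_\ell Y_\ell$, and denote moments by $X_i^{(k)}=\int\sigma^k\dd X_i$, and similarly for $X$ and $Z$. The coefficients of $U_2$, $S_2$ and $S_1$ must vanish, which gives $\sum_iB_i^TX_i^{(2)}=0$ and
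\begin{align}
\He\Big[\sum_iA_i^TX_i^{(2)}\Big]+2X^{(1)}&=Z^{(2)}+T^2Y,\label{eq:m2}\\
\He\Big[\sum_iA_i^TX_i^{(1)}\Big]+X^{(0)}&=Z^{(1)}+TY.\label{eq:m1}
\end{align}

Let $\V=\ran X^{(2)}$. A vector $v$ is orthogonal to $\V$ if and only if the scalar measure $v^TXv$ vanishes on $(0,T]$. Consequently, $X^{(1)}$ has the same range $\V$. Lemma~\ref{lem:range} then applies to \eqref{eq:m2} with $D=2X^{(1)}$. It shows that $\V\subseteq\Gamma(\V)$, so that $\V\subseteq\W$ by \eqref{eq:max}, and that $Z^{(2)}$ and $Y$ have their ranges in $\V$. The same is therefore true of $Z^{(1)}$. Evaluating the quadratic form of \eqref{eq:m1} at $v\perp\V$ now gives $v^TX^{(0)}v=0$.

We have proved that the measures $X_i$, the matrices $Y_\ell$ and the restriction of $Z$ to $(0,T]$ are all of the form $\Pi^T(\cdot)\Pi$. The only remaining multiplier is a possible atom of $Z$ at $0$, which is paired with $S(0)\succ0$. Evaluate $\mathcal L$ at the zero correction. By \eqref{eq:R}, every nonzero multiplier contributes a negative term. Hence $\mathcal L<0$, a contradiction.
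\end{proof}

The role of degree two can be read from \eqref{eq:m2}. The moments $X^{(1)}$ and $X^{(2)}$ always have the same range. This is not so for $X^{(0)}$ and $X^{(1)}$, because $X$ may have an atom at the origin.

\subsection{Polynomial matrices of degree two}

When $\W=\{0\}$, the linear term of the correction is unnecessary, and the clock can be eliminated from the LMIs.

\begin{theorem}[Degree two]\label{th:two}
The following statements are equivalent:
\begin{enumerate}
\item $\W=\{0\}$.
\item For every $\alpha>0$, there exist constant matrices $S\succ0$ and $U$ such that $F_i(S,U)+\alpha S\prec0$ for all $i$.
\item For every finite family $\{J_\ell\}$, the conditions \eqref{eq:C} have a solution with $U_d=0$.
\item For every finite family $\{J_\ell\}$, they have a solution of degree two with $U_d=0$.
\item For every finite family $\{J_\ell\}$, there exist $S_0,S_2\succ0$, matrices $U_0,U_2$ and skew-symmetric matrices $\Omega_i$ such that, for all $i,\ell$,
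\begin{equation}\label{eq:fin}
\begin{bmatrix}F_i(S_0,U_0)&S_2+\Omega_i\\ \star&F_i(S_2,U_2)\end{bmatrix}\prec0,\qquad J_\ell S_0J_\ell^T\prec S_0+T^2S_2 .
\end{equation}
\end{enumerate}
Moreover, when these statements hold, $(S_0,U_0)$ can be any pair such that $S_0\succ0$ and $F_i(S_0,U_0)\prec0$ for all $i$, and a solution of \eqref{eq:C} is given by $S=S_0+\sigma^2S_2$, $U=U_0+\sigma^2U_2$, $U_d=0$.
\end{theorem}
\begin{proof}
\textbf{Proof of (a) $\Rightarrow$ (b):} If (b) fails for some $\alpha$, Lemma~\ref{lem:alt} gives $X_i,Z\succeq0$, not all zero, such that $\sum_iB_i^TX_i=0$ and $\He[\sum_iA_i^TX_i]+\alpha X=Z$, where $X=\sum_iX_i$. Lemma~\ref{lem:range} with $\V=\ran X$ and \eqref{eq:max} yield $X=0$. Then $Z=0$ as well, a contradiction.

\textbf{Proof of (a) $\Rightarrow$ (e):} Fix $(S_0,U_0)$ as in the last assertion; such a pair exists by (b). Suppose that no $S_2\succ0$, $U_2$, $\Omega_i$ satisfy \eqref{eq:fin}. We obtain multipliers
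\[
\begin{bmatrix}P_i&Q_i\\ \star&X_i\end{bmatrix}\succeq0,\qquad Y_\ell\succeq0,\qquad Z\succeq0,
\]
not all zero, where $Z$ corresponds to $S_2\succ0$. The coefficients of $\Omega_i$, $U_2$ and $S_2$ in the Lagrangian give
\[
Q_i=Q_i^T,\qquad\sum_iB_i^TX_i=0,\qquad\He\Big[\sum_iA_i^TX_i\Big]+2\sum_iQ_i=Z+T^2\sum_\ell Y_\ell .
\]
Semidefiniteness implies that $\ker X_i\subseteq\ker Q_i$. Since $Q_i$ is symmetric, $\ran Q_i\subseteq\ran X_i$. Lemma~\ref{lem:range} with $\V=\ran\sum_iX_i$ and \eqref{eq:max} then show that all the $X_i$ vanish, and so do $Q_i$, $Z$ and $Y_\ell$. The Lagrangian reduces to $\sum_i\ip{P_i}{F_i(S_0,U_0)}$, which is negative. This is a contradiction.

\textbf{Proof of (e) $\Rightarrow$ (d) $\Rightarrow$ (c):} Multiplying the first LMI in \eqref{eq:fin} by $[I\ \ \sigma I]$ and its transpose gives $F_i(S_0,U_0)+2\sigma S_2+\sigma^2F_i(S_2,U_2)\prec0$. This is \eqref{eq:C1} for the stated $S$ and $U$. The upper-left block gives \eqref{eq:C2}, and the second LMI is \eqref{eq:Theta}.

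\textbf{Proof of (b) $\Rightarrow$ (a) and (c) $\Rightarrow$ (a):} Assume that $\W\ne\{0\}$, and take a $\W$-admissible tuple whose sum $X$ has range $\W$. The matrix $\He[\sum_iA_i^TX_i]$ has its range in $\W$, so it is bounded below by $-\alpha X$ for some $\alpha>0$. Hence $\sum_i\ip{X_i}{F_i(S,U)}\ge-\alpha\ip{X}{S}$ for all $S\succeq0$ and all $U$, which contradicts (b). Along a solution of \eqref{eq:C1}, the positive function $p=\ip{X}{S}$ satisfies $p'\le\alpha p$. For $J=e^{\alpha T/2}I$, however, \eqref{eq:Theta} requires $p(T)>e^{\alpha T}p(0)$. This contradicts (c).
\end{proof}

Thus, when $\W=\{0\}$, any quadratically stabilizing gain can be kept once the dwell-time has elapsed. A single additional pair $(S_2,U_2)$ takes care of the jumps.

\subsection{Piecewise affine matrices}

Let $0=\sigma_0<\dots<\sigma_L=T$ be any grid. By a \emph{piecewise affine solution} of \eqref{eq:C}, we mean one in which $S$ and $U$ are continuous and affine on each $I_j=[\sigma_{j-1},\sigma_j]$, and \eqref{eq:C1} holds on each $I_j$ with the corresponding slope. The case $L=1$ is that of degree one.

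\begin{theorem}[Discretization]\label{th:pwa}
Assume that $\W=\{0\}$. Then, the following statements are equivalent:
\begin{enumerate}
\item $L\ge\nu$.
\item For every finite family $\{J_\ell\}$, the conditions \eqref{eq:C} have a piecewise affine solution on this grid with $U_d=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of (a) $\Rightarrow$ (b):} Fix $S_0\succ0$ and $U_0$ with $F_i(S_0,U_0)\prec0$ for all $i$. Let $f_k=\max\{\sigma-\sigma_k,0\}$, and look for a solution of the form
\[
S=S_0+\sum_{k=0}^{L-1}f_k\hat S_k,\qquad U=U_*+\sum_{k=0}^{L-1}f_k\hat U_k .
\]
If there is none, Lemma~\ref{lem:alt} gives multipliers, not all zero: $X_{ij}$ for the $i$-th flow inequality on $I_j$, $Z$ for $S\succ0$, $P_i$ for \eqref{eq:C2} and $Y_\ell$ for \eqref{eq:Theta}. Define
\[
D_k=\sum_i\sum_{j>k}X_{ij}(I_j),\qquad \hat X_{ik}=\sum_{j>k}\int f_k\,\dd X_{ij},\qquad Y=\sum_\ell Y_\ell .
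\]
The coefficient of $U_*$ gives $\sum_iB_i^T\big(P_i+\sum_jX_{ij}(I_j)\big)=0$, whence $\ran D_0\subseteq\W_1$. Those of $\hat U_k$ and $\hat S_k$ give
\[
\sum_iB_i^T\hat X_{ik}=0,\qquad\He\Big[\sum_iA_i^T\hat X_{ik}\Big]+D_k=\int f_k\,\dd Z+(T-\sigma_k)Y .
\]
By Lemma~\ref{lem:range} with $\V=\ran D_k$, we have $\ran Y\subseteq\ran D_k$ and $\ran\hat X_{ik}\subseteq\Gamma(\ran D_k)$. For $k\le L-2$, we also have $\sum_i\hat X_{ik}\succeq(\sigma_{k+1}-\sigma_k)D_{k+1}$. Induction yields $\ran D_k\subseteq\W_{k+1}$. In particular, $\ran Y\subseteq\ran D_{L-1}\subseteq\W_L=\{0\}$, so the jump inequalities carry no multiplier. All the other inequalities hold strictly for $S\equiv S_0$, $U\equiv U_0$. The Lagrangian is negative at this point, a contradiction.

\textbf{Proof of (b) $\Rightarrow$ (a):} Assume that $L\le\nu-1$. For a piecewise affine solution, let $m_j=\max_{j\le k\le\nu-1}\ip{H_k}{S(\sigma_j)}$. Lemma~\ref{lem:growth}, applied at $\sigma_j$ with the slope of $S$ on $I_{j+1}$, gives $m_{j+1}\le[1+2\beta(\sigma_{j+1}-\sigma_j)]m_j$. Hence
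\[
\ip{H_{\nu-1}}{S(T)}\le e^{2\beta T}\|S(0)\| .
\]
Take as jump matrices the $n^2$ matrices $n\rho\,e_ae_b^T$. Averaging \eqref{eq:Theta} over them gives $S(T)\succ\rho^2\tr(S(0))I$. The two inequalities are incompatible when $\rho\ge e^{\beta T}$.
\end{proof}

\subsection{Systems with a known flow}

\begin{theorem}[Least exact degree]\label{th:known}
Let the flow $(A,B)$ be known and stabilizable, and let $T>0$.
\begin{enumerate}
\item If $\operatorname{rank}B=n$, the least exact degree is one.
\item If $(A,B)$ is controllable and $\operatorname{rank}B<n$, the least exact degree is two.
\item If $(A,B)$ is not controllable, no degree is exact.
\end{enumerate}
\end{theorem}
\begin{proof}
For a controllable pair, \eqref{eq:C} always has a solution of degree two by Theorem~\ref{th:two}. Theorem~\ref{th:pwa} with $L=1$ shows that degree one is exact if and only if $\nu=1$, that is, $\operatorname{rank}B=n$. Degree zero fails for $J=I$ and $B_d=0$. This proves (a) and (b).

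For (c), let $A_u=\Pi A\Pi^T$. Then $\Pi A=A_u\Pi$, $\Pi B=0$, and $A_u$ is Hurwitz. Take $B_d=0$ and $J=\theta e^{-AT}$ with $0<\theta<1$. We first check that \eqref{eq:C} is feasible. Choose $P\succ0$ and $V$ with $\He[AP+BV]\prec0$, and $\delta>0$ with $\theta^2<1-\delta T$. Set
\[
S_u(\sigma)=(1-\delta\sigma)e^{-A_u\sigma}\Pi P\Pi^Te^{-A_u^T\sigma},\qquad S=P+\Pi^T(S_u-\Pi P\Pi^T)\Pi,\qquad U\equiv V .
\]
Then $\He[A_uS_u]+S_u'\prec0$ and $\Pi JPJ^T\Pi^T\prec S_u(T)$. Thus \eqref{eq:R} holds, and Theorem~\ref{th:red} provides a solution of \eqref{eq:C}.

Now let $w$ be an eigenvector of $A^T$ in the complexification of $\W$, whose eigenvalue has real part $-a<0$, and let $X=\operatorname{Re}(ww^*)\succeq0$. We have $B^TX=0$, $A^TX+XA=-2aX$ and $J^TXJ=\theta^2e^{2aT}X$. For any solution of \eqref{eq:C}, the function $p=\ip{X}{S}$ therefore satisfies $p'\le2ap$ and $p(T)>\theta^2e^{2aT}p(0)$. It follows that
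\[
\theta^2e^{2a\sigma}\le p(\sigma)/p(0)\le e^{2a\sigma},\qquad\sigma\in[0,T].
\]
If one degree were exact, letting $\theta\to1$ would exhibit $e^{2a\sigma}$ as a uniform limit of polynomials of bounded degree, which is impossible.
\end{proof}

For an uncertain flow with $\W\ne\{0\}$, Theorem~\ref{th:red} still applies, but we do not determine whether some degree is exact.

\begin{remark}[Periodic impulses]
The design conditions for periodic impulses are obtained by dropping \eqref{eq:C2}, together with its copy in \eqref{eq:R2}. Theorems~\ref{th:red}, \ref{th:two} and \ref{th:pwa}, and Theorem~\ref{th:cost} below, remain valid in that setting. Indeed, \eqref{eq:C2} plays no role in their necessity parts.
\end{remark}

\begin{remark}[Ranged dwell-time]
Stopping the clock is essential. Suppose instead that a single polynomial $S(\tau)\succ0$ of degree $d$ in the elapsed time $\tau$ is used on $[0,T_{max}]$, and that $JS(\theta)J^T\prec S(0)$ is imposed for all $\theta\in[T_{min},T_{max}]$, with $T_{min}<T_{max}$. For $J=\rho I$, Chebyshev's inequality \cite{Rivlin} applied to $\tr S$ gives $\rho^2<\mathcal T_d\big((T_{max}+T_{min})/(T_{max}-T_{min})\big)$, where $\mathcal T_d$ is the Chebyshev polynomial. No degree then works for all jumps, even if $B=I$.
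\end{remark}

\subsection{Examples}

\begin{example}[Degree one versus degree two]
Let $T=1$, $B_d=0$ and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad J=\begin{bmatrix}1&-1\\0&0\end{bmatrix}.
\]
If $S=(s_{jk})$ is affine, \eqref{eq:C1} at $\sigma=0$ gives $s_{11}(1)\le s_{11}(0)-2s_{12}(0)$. But \eqref{eq:Theta} requires $s_{11}(1)>s_{11}(0)-2s_{12}(0)+s_{22}(0)$, so degree one is infeasible. On the other hand, let
\[
S=\begin{bmatrix}1&-1/2\\-1/2&1\end{bmatrix}+\sigma^2\begin{bmatrix}3&-5\\-5&30\end{bmatrix},\qquad
U=\begin{bmatrix}-1+10\sigma-30\sigma^2&\ -\tfrac12-30\sigma\end{bmatrix}.
\]
Then $F_1(S,U)+S'=\diag(-1+6\sigma-10\sigma^2,\,-1)\prec0$ and $F_1(S(0),U(0))=-I$. The matrix $S(1)-JS(0)J^T$ has positive diagonal entries and determinant $3/4$. All the conditions \eqref{eq:C} thus hold.
\end{example}

\begin{example}[Uncertain strict-feedback flows]
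Let $B_i=b_ie_n$ with $b_i>0$, and let each $A_i$ have positive entries on the first superdiagonal, zeros above it and arbitrary entries elsewhere. We claim that $\W_k=\operatorname{span}(e_1,\dots,e_{n-k})$. For $k=1$, the equation $\sum_ib_ie_n^TX_i=0$ is equivalent to $X_ie_n=0$ for all $i$. If the claim holds for some $k<n$, a tuple with ranges in $\W_k$ is admissible if and only if $\sum_i(A_i)_{n-k,n-k+1}e_{n-k}^TX_i=0$, that is, $X_ie_{n-k}=0$ for all $i$. Hence $\W=\{0\}$ and $\nu=n$. Whatever the size of the uncertainty, degree two handles all jumps, while a discretization needs $n$ subintervals to do so.
\end{example}

\section{Cost of a low degree}\label{sec:cost}

\subsection{Growth of the solutions}

We now quantify how large the solutions of a given degree must be. A pair $(S,U)$ satisfying \eqref{eq:C1}--\eqref{eq:C2} is called \emph{$\rho$-contracting} if
\[
S(0)\preceq I\qquad\text{and}\qquad S(T)\succeq\rho^2I .
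\]
Up to scaling, this means exactly that $JS(0)J^T\prec S(T)$ for every $J$ with $\|J\|<\rho$. Taking infima over the $\rho$-contracting pairs of degree $d$ and maxima over $\sigma\in[0,T]$, we define
\[
\Lambda_d(\rho)=\inf\max\|S^{-1/2}S'S^{-1/2}\|,\qquad G_d(\rho)=\inf\max\|US^{-1}\|,\qquad M_d(\rho)=\inf\max\|S\| .
\]
These measure the relative rate of variation of the Lyapunov matrix, the feedback gain and the size of the solution.

\begin{theorem}[Cost of degree $d$]\label{th:cost}
Assume that $\W=\{0\}$, fix $d\ge2$, and let $r=1+2/d$. There exist constants $c,C>0$, depending only on the flow, $T$ and $d$, such that the following statements hold for all sufficiently large $\rho$.
\begin{enumerate}
\item We have
\[
\Lambda_d(\rho)\ge c\rho^{(2/d)r^{\nu-1}},\qquad G_d(\rho)\ge c\rho^{(2/d)r^{\nu-1}},\qquad M_d(\rho)\ge c\rho^{2r^{\nu-1-d/2}} .
\]
\item If the flow is known, then
\[
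\Lambda_d(\rho)\le C\rho^{(2/d)r^{\nu-1}},\qquad G_d(\rho)\le C\rho^{r^\nu-1},\qquad M_d(\rho)\le C\rho^{2r^{\nu-1}} .
\]
\end{enumerate}
\end{theorem}

For known flows, the order of $\Lambda_d$ is thus determined exactly. The two exponents for $M_d$ differ by the factor $r^{d/2}<e$, and those for $G_d$ by a factor less than $1+d/2$. We do not know the exact exponents in these two cases.

The lower bounds rest on the following observation. A polynomial that becomes large within a short time must start to grow within a much shorter time, and this effect is compounded along the sequence $\W_k$.

\begin{lemma}\label{lem:scalar}
Let $d\ge2$, $r=1+2/d$, $\beta>0$ and $\rho\ge2$. Let $q_1,\dots,q_\nu$ be polynomials of degree at most $d$, positive on $[0,T]$, such that
\[
q_j(0)\le1\ \ (j\le\nu),\qquad q_1(T)\ge\rho^2,\qquad q_j'\le2\beta\sqrt{q_jq_{j+1}}\ \text{ on }[0,T]\ \ (j<\nu).
\]
Assume that $\eta:=2^{d+2}\beta T\rho^{-2/d}\le1$. Then each $q_j$ reaches the value $4$, the first times $\eps_j$ at which this happens satisfy $\eps_\nu<\dots<\eps_1$, and
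\[
2^d\beta\eps_j\le\eta^{r^{j-1}},\qquad \max_{[0,T]}q_\nu\ge(2\beta\eps_j)^{-2(\nu-j)},\qquad j=1,\dots,\nu .
\]
\end{lemma}
\begin{proof}
If a polynomial $q$ of degree at most $d$ takes its values in $[0,4]$ on $[0,\eps]$, Chebyshev's inequality \cite{Rivlin} gives
\begin{equation}\label{eq:cheb}
q(t)\le2+2\mathcal T_d(2t/\eps-1)\le2+(4t/\eps-2)^d\le(4t/\eps)^d,\qquad t\ge\eps .
\end{equation}
For $q_1$, this yields $\rho^2\le(4T/\eps_1)^d$, that is, $2^d\beta\eps_1\le\eta$.

Suppose that $2^d\beta\eps_j\le\eta^{r^{j-1}}$, so that $\beta\eps_j\le1/4$, and let $R_i=\max_{[0,\eps_j]}\sqrt{q_i}$. Since $(\sqrt{q_i})'\le\beta\sqrt{q_{i+1}}$, we have $R_i\le1+\beta\eps_jR_{i+1}$ for $i<\nu$. Starting from $R_j=2$, we obtain successively $R_{i+1}\ge R_i/(2\beta\eps_j)\ge2$ for $j\le i<\nu$. This proves the bound on $q_\nu$.

If $j<\nu$, we have in particular $R_{j+1}\ge1/(\beta\eps_j)\ge4$. Hence $\eps_{j+1}$ exists and is less than $\eps_j$, and \eqref{eq:cheb} gives $(\beta\eps_j)^{-2}\le(4\eps_j/\eps_{j+1})^d$. This is the same as $2^d\beta\eps_{j+1}\le(2^d\beta\eps_j)^r$, which completes the induction.
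\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
The constants $c,C$ may change from line to line, but never depend on $\rho$ or $\sigma$.

\textbf{Proof of (a):} Let $(S,U)$ be $\rho$-contracting of degree $d$, and let $K=US^{-1}$. By Lemma~\ref{lem:growth}, the polynomials $q_j=\ip{H_{\nu-j}}{S}$ satisfy the hypotheses of Lemma~\ref{lem:scalar} for large $\rho$. Hence $1/\eps_j\ge c\rho^{(2/d)r^{j-1}}$. The function $q_\nu=\tr S/n$ grows by a factor of at least $4$ on $[0,\eps_\nu]$, and it satisfies
\[
q_\nu'\le\|S^{-1/2}S'S^{-1/2}\|\,q_\nu,\qquad q_\nu'\le2\big(\|A_1\|+\|B_1\|\|K\|\big)q_\nu ,
\]
the second inequality being the trace of \eqref{eq:C1}. The bounds on $\Lambda_d$ and $G_d$ follow.

For $M_d$, let $k=\lceil d/2\rceil$. If $k>\nu-1$, then $\nu-1<d/2$ and the trivial bound $M_d\ge\rho^2$ suffices. Otherwise, Lemma~\ref{lem:scalar} with $j=\nu-k$ gives $\max\|S\|\ge c\rho^{2(2k/d)r^{\nu-1-k}}$. It remains to note that $(2k/d)r^{-k}\ge r^{-d/2}$. This is an equality for even $d$, and it reduces to $(1+1/d)^2\ge r$ for odd $d$.

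\textbf{Proof of (b):} We first treat the chain $\dot x_j=x_{j+1}$ ($j<n$), $\dot x_n=u_c$, for which $\nu=n$.

\emph{Construction of $S$.} Since $d\ge2$, we can choose $\lambda>0$ and then $\mu>0$ such that, for all $y\ge0$,
\begin{equation}\label{eq:lm}
-\lambda+dy^{d-1}-\tfrac12y^d\le-\tfrac14(1+y^d),\qquad \mu-\lambda y+\tfrac12y^d\ge\tfrac14(1+y^d).
\end{equation}
As the chain is stabilizable, there is $P\succeq\mu I$ such that the leading $(n-1)\times(n-1)$ block of $\He[AP]$ is negative definite. In particular, $P_{j,j+1}<0$. For a large parameter $a>1$, set
\[
a_j=a^{r^{j-1}},\qquad y_j=a_j\sigma,\qquad w_j=1+y_j^d,\qquad\Delta=\diag(w_1,\dots,w_n).
\]
Then $y_{j+1}^d=a_j^2y_j^d$ and $w_j\le w_{j+1}\le a_j^2w_j$. Define the symmetric matrix $S=(s_{jk})$ by
\[
s_{jj}=P_{jj}-\lambda y_j+y_j^d,\qquad s_{j,j+1}=P_{j,j+1}-\tfrac14a_jy_j^d,\qquad s_{jk}=P_{jk}\quad(|j-k|\ge2).
\]
Since $a_jy_j^d=(y_jy_{j+1})^{d/2}$, the terms of degree $d$ form a matrix lying between $\frac12\diag(y_j^d)$ and $\frac32\diag(y_j^d)$. By \eqref{eq:lm}, we get
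\begin{equation}\label{eq:sand}
\tfrac14\Delta\preceq S\preceq C\Delta .
\end{equation}
The only nonzero derivatives above the diagonal are the $s_{j,j+1}'$, and
\begin{equation}\label{eq:der}
|s_{j,j+1}'|=\tfrac d4\,a_j\,y_j^{d/2-1}y_{j+1}^{d/2}\le Ca_j\sqrt{w_jw_{j+1}} .
\end{equation}

\emph{Flow inequalities.} The entries of $E=\He[AS]+S'$ are $E_{jk}=s_{j+1,k}+s_{j,k+1}+s_{jk}'$, where terms with an index $n+1$ are zero. By \eqref{eq:lm},
\[
E_{jj}=2P_{j,j+1}+a_j\big(-\lambda+dy_j^{d-1}-\tfrac12y_j^d\big)\le-\tfrac14a_jw_j,\qquad j<n .
\]
For $j<k\le n$, the term $s_{j,k+1}$ is constant, and $|s_{j+1,k}|\le C\sqrt{w_{j+1}w_k}$ by \eqref{eq:sand}. Together with \eqref{eq:der}, this gives
\[
|E_{jk}|\le Ca_j\sqrt{w_jw_k}\le Ca^{-1/d}\sqrt{(a_jw_j)(a_kw_k)} .
\]
For large $a$, the leading $(n-1)\times(n-1)$ block of $E$ is therefore negative definite on $[0,T]$. Define $U=[u_1\ \cdots\ u_n]$, of degree at most $d$, by
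\[
u_j=-E_{jn}\quad(j<n),\qquad u_n=-1-\tfrac d2a_ny_n^{d-1}.
\]
Then $F_1(S,U)+S'$ is block diagonal, with the above block and the last entry $-2-\lambda a_n$. This proves \eqref{eq:C1}. Since $S'(0)$ is diagonal, $F_1(S(0),U(0))$ is also block diagonal, with the leading block of $\He[AP]$ and the last entry $-2$. This proves \eqref{eq:C2}.

\emph{Estimates.} We have $S(0)=P$ and $S(T)\succeq\frac14(aT)^dI$. After division by $\|P\|$, the pair is thus $\rho$-contracting for $a=C\rho^{2/d}$. From \eqref{eq:sand}, \eqref{eq:der} and $|s_{jj}'|\le Ca_jw_j$, we obtain $\|S^{-1/2}S'S^{-1/2}\|\le Ca_n$ and $\|S\|\le Ca_n^d$. Finally, $|u_j|\le Ca_n\sqrt{w_jw_n}$ for all $j$, so that
\[
\|US^{-1}\|\le\|U\Delta^{-1/2}\|\,\|\Delta^{1/2}S^{-1}\Delta^{1/2}\|\,\|\Delta^{-1/2}\|\le Ca_n\sqrt{w_n/w_1}\le Ca_n(a_n/a)^{d/2}.
\]
Substituting $a_n=C\rho^{(2/d)r^{n-1}}$ gives the three bounds.

\emph{General controllable pairs.} By the Brunovsk\'y normal form \cite{Brunovsky}, there are matrices $K_0,K_1$ and an invertible $R$ such that $(R^{-1}(A+BK_0)R,\ R^{-1}BK_1)$ is a direct sum of chains of length at most $\nu$. Let $(\tilde S,\tilde U)$ be the direct sum of the pairs constructed above, with a common $a$. Then $S=R\tilde SR^T$ and $U=K_0S+K_1\tilde UR^T$ have degree $d$ and satisfy \eqref{eq:C1}--\eqref{eq:C2}. This transformation only affects the constants.
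\end{proof}

\begin{remark}[Non-polynomial solutions]\label{rk:exp}
For a known controllable flow, the growth in Theorem~\ref{th:cost} is due to the restriction on the degree. For a chain of length $n$, choose $P\succ0$ and $V$ with $\He[AP+BV]+P\prec0$, and let $D_\alpha=\diag(1,\alpha,\dots,\alpha^{n-1})$. The usual high-gain scaling gives the solution
\[
S=e^{\alpha\sigma}D_\alpha PD_\alpha,\qquad U=e^{\alpha\sigma}\alpha^nVD_\alpha
\]
of \eqref{eq:C1}--\eqref{eq:C2}. After normalization, it is $\rho$-contracting for some $\alpha=O(\log\rho)$. Its relative rate of variation is $\alpha$, and its gain is constant and of order $\alpha^n$. Through the Brunovsk\'y form, every known controllable flow is thus stabilized by a constant gain of norm $O((\log\rho)^\nu)$.
\end{remark}

\subsection{Example}

The constants in Lemma~\ref{lem:scalar} do not depend on the dimension. The doubly exponential growth can therefore be observed with a single jump matrix of fixed norm.

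\begin{example}[Solutions of exponential bit length]
Let $n\ge2$, $T=1$, and consider the system
\[
\dot x_j=x_j+x_{j+1}\quad(j<n),\qquad\dot x_n=x_n+u_c,\qquad J=32\,e_1e_n^T,\qquad B_d=0 .
\]
The flow is controllable, so \eqref{eq:C} has solutions of degree two. Take any of them, normalized so that $s_{nn}(0)=1$.

The diagonal entries of \eqref{eq:C2} give $s_{jj}(0)<-s_{j,j+1}(0)$ for $j<n$. Since $S(0)\succ0$, it follows that $s_{11}(0)<\dots<s_{nn}(0)=1$. The jump inequality gives $s_{11}(1)>32^2$, and \eqref{eq:C1} gives $s_{jj}'\le2\sqrt{s_{jj}s_{j+1,j+1}}$. Lemma~\ref{lem:scalar} thus applies to $q_j=s_{jj}$, with $\beta=1$ and $\eta=1/2$. We obtain $4\eps_j\le2^{-2^{j-1}}$ and, taking $j=n-1$,
\[
\max_{[0,1]}s_{nn}\ge4\cdot2^{2^{n-1}} .
\]
On $[0,\eps_n]$, all entries of $S$ have modulus at most $4$. The last diagonal entry of \eqref{eq:C1} then gives $s_{nn}'\le8\|K\|_1$, where $\|K\|_1$ is the sum of the moduli of the entries of $K$. Since $s_{nn}$ increases by $3$ on this interval,
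\[
\max_{[0,1]}\|K\|_1\ge\frac3{8\eps_n}>2^{2^{n-1}} .
\]
Every rational solution of degree two therefore needs exponentially many bits in $n$. For $n=11$, the gain already exceeds $2^{1024}$, the limit of double-precision arithmetic.

By contrast, a constant gain of norm $2^{O(n\log n)}$ stabilizes this system. Indeed, let $A_0$ be the companion matrix of $(s+1)^n$, and choose $K$ such that $A+BK=I+\alpha D_\alpha A_0D_\alpha^{-1}$, with $\alpha\ge1$ and $D_\alpha$ as in Remark~\ref{rk:exp}. Then $\|K\|_1\le(1+\alpha)^n$. Since $A_0+I$ is nilpotent, of norm at most $2^n+2$, we have
\[
\|e^{(A+BK)t}\|\le\big[2\alpha(2^n+2)\big]^{n-1}e^{t-\alpha t/2}.
\]
For a suitable $\alpha=O(n^2)$, this gives $\|e^{(A+BK)t}J\|\le1/2$ for all $t\ge1$.
\end{example}

\end{document}
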